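\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}

\newcommand{\CGS}{\texttt{vCGS}}
\newcommand{\M}{\texttt{M}}
\newcommand{\ttt}{\mathrm{tt}}
\newcommand{\fff}{\mathrm{ff}}
\newcommand{\naww}[1]{\langle\!\langle #1 \rangle\!\rangle}
\newcommand{\X}{\mathbf{X}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\Un}{\mathbin{\mathbf{U}}}
\newcommand{\Rel}{\mathbin{\mathbf{R}}}
\newcommand{\Wk}{\mathbin{\mathbf{W}}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\vr}[1]{\mathit{#1}}
\newcommand{\head}[1]{\medskip\noindent\underline{#1}.}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title{Model Checking $ATL$ and $ATL^*$ on \CGS\\ with One or Two Private Atoms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

We determine how many private atoms it takes to make model checking on \CGS\ undecidable, for uniform strategies with perfect recall. An atom is \emph{private} if it is ever hidden from some agent. Belardinelli, Dima, Boureanu and Malvone~\cite{source} obtain undecidability by a PTIME reduction from iCGS that spends a private atom on every state, indistinguishability class and action.

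We give two PTIME reductions from iCGS, both for the objective interpretation of coalition operators. For $ATL$ we use \emph{two} private atoms whose visibility never changes. For $ATL^*$ we use \emph{one}, whose visibility is publicly announced. The first reduction cannot do with one atom, and the second cannot do with constant visibility, because the target problem would then be decidable. In fact, with one private atom and announced visibility, objective $ATL$ is decidable although $ATL^*$ is not. If visibility may change unannounced, a single private atom that is \emph{always true} makes $ATL$ undecidable. Corollary~\ref{cor} gives the full classification, including the subjective interpretation.

In earlier undecidability proofs the hidden memory is that of a machine, a domino system or a temporal specification~\cite{DT,BB,PR}. The closest is the proof for consensus game acceptors by Berwanger and van den Bogaard~\cite{BB}, from which we borrow the shape of our first game: two agents receive correlated words and then answer once, simultaneously. There the answer is one bit and the hidden state holds dominoes. Here the answers hold the dominoes and only two bits are hidden. One expects a universal machine to give some constant bound on the hidden memory; our concern is the exact bound.

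\head{Systems \& formulas}
An iCGS is a tuple $\M=\langle Ag,\{Act_a\}_{a\in Ag},S,S_0,P,\tau,\{\sim_a\}_{a\in Ag},\pi\rangle$, given by explicit tables, in which $P(s,a)\neq\emptyset$ depends only on the $\sim_a$-class $[s]_a$.

A \CGS~\cite[Definitions 7 and 8]{BBDM} describes an iCGS as follows. Each atom has one owner, who always sees it. A state gives values to the atoms and to the visibility atoms $vis(v,a)$. The actions of $a$ are guarded commands $\vr{guard}\rightsquigarrow\vr{assignments}$, which assign constants to atoms of $a$ and to their visibility atoms. A command is enabled if its guard is true and $a$ sees all atoms in the guard. All agents move at once, and unassigned values persist. We have $s\sim_a t$ iff $a$ sees the same atoms, with the same values, in $s$ and $t$. Formulas do not mention visibility atoms, and neither do the guards that we write. Unreachable states are discarded throughout.

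Atoms that are not private are \emph{public}. Visibility is \emph{static} if all states agree on the visibility atoms. It is \emph{announced} if any two states that agree on the public atoms agree on the visibility atoms. In our constructions, variables with finite range are coded by public atoms. An agent other than the Environment $e$ whose listed guards can all be false also has an empty command, guarded by their negations.

A history is a finite path from an initial state, and $\sim_a$ is extended pointwise to paths of equal length. A strategy for $a$ maps histories to enabled actions and is constant on $\sim_a$-classes. Under the \emph{objective} interpretation, $\naww{A}\psi$ holds at a history $\rho$ if some joint strategy for $A$ makes $\psi$ true, at the last position of $\rho$, on all its outcomes from $\rho$. Truth then depends only on the last state, so we may evaluate formulas at states, as in~\cite{BMM}. Under the \emph{subjective} interpretation~\cite{BBDM}, the same strategy must also succeed from every history $\rho'\sim_a\rho$ with $a\in A$. We write $\M\models\varphi$ if $\varphi$ holds at all initial states. The two interpretations agree on this if there is one initial state and coalition operators are not nested.

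$ATL$ has the operators $\naww{A}\X$, $\naww{A}\Un$ and $\naww{A}\Rel$. We write $p\Wk q$ for $q\Rel(p\vee q)$. Under the objective interpretation we treat until and release together:
\begin{itemize}
\item For $\varphi_1\Un\varphi_2$, a state is \emph{good} if it satisfies $\varphi_2$, and \emph{bad} if it satisfies $\neg\varphi_1\wedge\neg\varphi_2$.
\item For $\varphi_1\Rel\varphi_2$, a state is \emph{good} if it satisfies $\varphi_1\wedge\varphi_2$, and \emph{bad} if it satisfies $\neg\varphi_2$.
\end{itemize}
All other states are \emph{waiting}. A path meets the objective iff its first non-waiting state is good or, for release only, all its states are waiting.

\head{A digraph for tilings}
We use Berger's theorem~\cite{Berger,Robinson}: from a Turing machine one can compute a finite set of Wang tiles that tiles the plane iff the machine does not halt on the empty tape. Robinson's construction overlays a fixed tile set with tiles for the symbols and transitions of the machine, and takes polynomial time.

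Our two hidden bits will not remember whether a constraint is horizontal or vertical. We therefore make the direction recognisable from the shape of an unlabelled digraph, a familiar device for homomorphism problems~\cite{FV}. Let $\Gamma$ be the digraph on $\mathbb N\times\mathbb N$ with arcs
\[
(j,r)\to(j+1,r),\qquad (j,r)\to(j,r+1),\qquad (j,r)\to(j+3,r)\ \text{ for even } j .
\]
We write $\Gamma\to H$ if some map from $\Gamma$ to the digraph $H$ preserves arcs. For a tile set $T$, let $H_T$ have the vertices $(t,p)$ with $t\in T$ and $p\in\Z_{10}\times\Z_4$. There is an arc from $(t,p)$ to $(t',p')$, with \emph{displacement} $p'-p$, in three cases:
\begin{itemize}
\item $p'-p=(1,0)$ and $t'$ may stand to the right of $t$;
\item $p'-p=(0,1)$ and $t'$ may stand above $t$;
\item $p'-p=(3,0)$ and the first coordinate of $p$ is even.
\end{itemize}

\begin{lemma}\label{tiles}
$\Gamma\to H_T$ iff $T$ tiles the plane.
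\end{lemma}
\begin{proof}
A tiling $t$ gives the homomorphism $(j,r)\mapsto(t(j,r),(j\bmod 10,\,r\bmod 4))$.

Conversely, fix a homomorphism and give each arc of $\Gamma$ the displacement of its image. For even $j$, the displacements of the three unit arcs from $(j,r)$ to $(j+3,r)$ add up to that of the chord $(j,r)\to(j+3,r)$. By the second coordinate, at most one of the three is $(0,1)$. If one is, so is the displacement of the chord, and the other two add up to zero. This is impossible, as their first coordinates add up to $2$, $4$ or $6$. So all four displacements are horizontal. The sum of the three is then $3$, $5$, $7$ or $9$, and must be $1$ or $3$ modulo $10$. Hence the three unit arcs have displacement $(1,0)$ and the chord has displacement $(3,0)$.

Thus every horizontal unit arc has displacement $(1,0)$, and the $\Z_{10}$-coordinate of the image of $(j,r)$ has the parity of $j$. A vertical arc preserves this parity, so its displacement is $(0,1)$. The tile components therefore tile the quadrant, and by compactness $T$ tiles the plane.
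\end{proof}

\head{Two private atoms: agents \& atoms}
Given a finite nonempty digraph $H$, we define a \CGS\ $\Delta_H$ with agents $a$, $b$ and $e$. The Environment owns the private atoms $x$ and $y$. Agent $a$ always sees $x$ and never $y$; agent $b$ always sees $y$ and never $x$. The Environment also owns a public variable $\vr{mode}\in\{0,\dots,8\}$. Agents $a$ and $b$ own public variables $\vr{ans}_a$ and $\vr{ans}_b$, which range over the vertices of $H$. In the initial state $\vr{mode}=0$, $xy=00$, and both answers are some fixed vertex.

The \emph{mode steps} are the following; two of them have a side condition.
\begin{gather*}
\{0,1\}\to\{1,2\},\qquad \{2,3\}\to\{3,4\},\qquad \{4,5\}\to5,\qquad \{6,7,8\}\to 8,\\
5\to6\ \text{ if } \vr{ans}_a\neq\vr{ans}_b,\qquad
5\to7\ \text{ if } (\vr{ans}_a,\vr{ans}_b)\text{ is not an arc of } H .
\end{gather*}
A step into mode $j$ changes the pair $xy$ according to a relation $R_j$. With $\vr{Eq}=\{00,11\}$, $\vr{Ne}=\{01,10\}$, and $\oplus$ denoting bitwise addition modulo $2$, we set
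\begin{align*}
R_1&=(\vr{Eq}\times\{00,11,01\})\cup(\vr{Ne}\times\{10\}),\\
R_2&=(\vr{Eq}\times\{00,11,01\})\cup(\vr{Ne}\times\{10,01\}),\\
R_3&=\{(z,z),(z,z\oplus11)\mid z\in\{0,1\}^2\}\cup\{(z,z\oplus01)\mid z\in\vr{Eq}\}.
\end{align*}
The relations $R_4$, $R_5$ and $R_8$ are the identity. The relation $R_6$ is the identity on $\vr{Eq}$, and $R_7$ is the identity on $\vr{Ne}$.

\head{Two private atoms: guarded commands}
\begin{enumerate}
\item For each mode step $i\to j$, with side condition $\kappa$, and each $(z,z')\in R_j$, the Environment has
\[ \vr{mode}=i\wedge\kappa\wedge xy=z\ \rightsquigarrow\ \vr{mode}:=j,\ xy:=z'. \]
\item For each vertex $w$ of $H$, agent $i\in\{a,b\}$ has
$\ \vr{mode}=4\rightsquigarrow \vr{ans}_i:=w$.
\end{enumerate}
Let $\vr{err}$ stand for $\vr{mode}=8$, and let $\varphi_0=\naww{a,b}\G\neg\vr{err}$.

\begin{theorem}\label{two}
$\Delta_H\models\varphi_0$ iff $\Gamma\to H$. Hence, under either interpretation, model checking the fixed formula $\varphi_0$ is undecidable on \CGS\ with three agents, two private atoms and static visibility.
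\end{theorem}
\begin{proof}
A history that ends in mode $4$ has the mode sequence $0\,1^n\,2\,3^m\,4$ for some $n,m\geq0$. Strategies are winning iff, after every such history, the answers are equal when $xy\in\vr{Eq}$ and form an arc when $xy\in\vr{Ne}$.

Fix $n$ and $m$, which are public. The rest of what an agent knows is the word of $n+1+m$ bits that she saw in modes $1$, $2$ and $3$. The \emph{position} of this word is $(j,r)$, where $j$ is the number written in binary by the first $n+1$ bits, and $r$ is the number of steps into mode $3$ at which her bit changed. Positions lie in the box $B=\{0,\dots,2^{n+1}-1\}\times\{0,\dots,m\}$.

After the steps into mode $1$, the possible pairs of numbers are exactly the pairs of $n$-bit numbers of the form $(j,j)$, with $xy\in\vr{Eq}$, or $(j,j+1)$, with $xy\in\vr{Ne}$. This follows by induction on $n$: the relation $R_1$ turns $(j,j)$ into $(2j,2j)$, $(2j+1,2j+1)$ or $(2j,2j+1)$, and turns $(j,j+1)$ into $(2j+1,2j+2)$. The relation $R_2$ does the same, and can also turn $(j,j+1)$ into $(2j,2j+3)$, with $xy\in\vr{Ne}$. Under $R_3$ the two bits change together, except that $y$ may change alone in a step from $\vr{Eq}$ to $\vr{Ne}$. No step of $R_3$ leads back to $\vr{Eq}$.

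So in mode $4$ the positions of $a$ and $b$ are equal if $xy\in\vr{Eq}$, and form an arc of $\Gamma$ if $xy\in\vr{Ne}$. Given a homomorphism, the agents win by answering with the images of their positions.

Conversely, let $f$ and $g$ map words to the answers given by winning strategies of $a$ and $b$. For $p=(j,r)\in B$, let $w_p$ be the word with position $p$ whose changes in mode $3$ occur in the first $r$ steps. By the description above, $e$ can produce the pair $(w_p,w_p)$, ending in $\vr{Eq}$. Hence $f(w_p)=g(w_p)$. For every arc $p\to q$ inside $B$, she can also produce $(w_p,w_q)$, ending in $\vr{Ne}$; for a vertical arc she adds $11$ in the first $r$ steps, then $01$, and then $00$. Hence $(f(w_p),g(w_q))$ is an arc of $H$. Therefore $p\mapsto f(w_p)$ is a homomorphism on $B$. The boxes exhaust $\Gamma$ and $H$ is finite, so K\"onig's lemma gives $\Gamma\to H$.

Undecidability follows from Lemma~\ref{tiles} and Berger's theorem.
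\end{proof}

The same two atoms can carry every instance of objective $ATL$ model checking. As in $\Delta^P_2$-hardness proofs~\cite{JD}, we use nested operators to verify the answers of an oracle.

\begin{theorem}\label{redATL}
Under the objective interpretation, model checking $ATL$ on iCGS is PTIME-reducible to model checking one fixed $ATL$ formula on \CGS\ with three agents, two private atoms and static visibility.
\end{theorem}
\begin{proof}
We first decide $\M\models\varphi$ in polynomial time with an oracle for $\{H\mid\Gamma\to H\}$, by labelling states with subformulas from the bottom up. Boolean operators and $\naww{A}\X$ need no oracle. By K\"onig's lemma, an until objective is enforceable from $s$ iff, for some $n$, some joint strategy fulfils it within $n$ steps. Likewise, a release objective is enforceable iff, for every $n$, some joint strategy does not violate it within $n$ steps. For a given $n$, both conditions can be checked by finite search. So each label is determined by whether a certain machine halts, and this machine can be written down in polynomial time from $\M$ and the earlier labels. By Berger's theorem and Lemma~\ref{tiles}, this is one oracle query.

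We may assume that all queries are written as adjacency matrices of one polynomial size, in a fixed part of the tape. Indeed, adding isolated vertices to $H$ does not affect whether $\Gamma\to H$.

Now let $e$ run this oracle machine on public atoms, with commands indexed by the control state, head position and symbol, and idle once it halts. At a query, she moves at will to the control state $\vr{yes}$ or $\vr{no}$, leaving the tape unchanged. In these two states she may either continue or set a public atom $\vr{test}$. Setting it freezes the machine and starts $\Delta_H$ from its initial state, where $H$ is the digraph on the tape. Only the side condition of $5\to7$ depends on the arcs of $H$, and it is a Boolean formula of polynomial size in the answers and the tape atoms.

Let $\theta=\naww{e}\X(\vr{test}\wedge\varphi_0)$. By Theorem~\ref{two}, $\theta$ holds just after a query iff the correct answer is positive. Therefore
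\[ \naww{e}\big(((\vr{yes}\to\theta)\wedge(\vr{no}\to\neg\theta))\Un\vr{accept}\big) \]
holds initially iff the run with correct answers accepts, that is, iff $\M\models\varphi$.
\end{proof}

\head{One private atom that is always true}
We replace $x$ and $y$ by a single atom $h$ of $e$, which is always true. The bits $vis(h,a)$ and $vis(h,b)$ take over the roles of $x$ and $y$. The Environment can write these bits, but neither her guards nor the formula can read them. So she guesses their values, and other agents check her guesses.

We add eight agents $c_{k,w}$, for $k\in\{0,1\}$ and $w\in\{0,1\}^2$. Those with the same $k$ form \emph{group} $k$. Agent $c_{k,w}$ owns a public atom $\vr{ok}_{k,w}$, and $e$ owns a public bit $\vr{par}$. Initially $\vr{par}=0$, all $\vr{ok}$ atoms are true, and $h$ is hidden exactly from $a$, $b$ and the agents $c_{0,w}$ with $w\neq00$. The mode, the answers and commands~2 are as in $\Delta_H$. Below, $[\,\cdot\,]$ is the truth value of a condition.
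\begin{enumerate}\setcounter{enumi}{2}
\item For each mode step $i\to j$ with side condition $\kappa$, each $(z,z')\in R_j$ with $z'=x'y'$, and each $k$, the Environment has
\begin{align*}
\vr{mode}=i\wedge\kappa\wedge\vr{par}=k\ \rightsquigarrow\ {}&\vr{mode}:=j,\ \vr{par}:=1-k,\ vis(h,a):=x',\ vis(h,b):=y',\\
&vis(h,c_{k,w}):=\ttt\ \text{ for all } w\neq z,\\
&vis(h,c_{1-k,w}):=[w=z']\ \text{ for all } w .
\end{align*}
\item Agent $c_{k,w}$ has $\ h\rightsquigarrow\vr{ok}_{k,w}:=\ttt\ $ and $\ \ttt\rightsquigarrow\vr{ok}_{k,w}:=\fff$.
\end{enumerate}
The first command in item~4 is enabled iff $c_{k,w}$ sees $h$. Let $\vr{doubt}=\bigvee_{k,w}(\vr{par}=k\wedge\neg\vr{ok}_{k,w})$.

\begin{theorem}\label{constant}
This \CGS\ satisfies $\naww{a,b}(\neg\vr{err}\Wk\vr{doubt})$ iff $\Delta_H\models\varphi_0$. Hence, under either interpretation, model checking a fixed $ATL$ formula is undecidable on \CGS\ with eleven agents, unrestricted visibility, and one private atom that is always true.
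\end{theorem}
\begin{proof}
Let $z_t$ be the pair $(vis(h,a),vis(h,b))$ at time $t$, and let $k=t\bmod2$. At time $t$, the only member of group $k$ who sees $h$ is $c_{k,z_t}$. Call step $t$, from time $t$ to time $t+1$, \emph{honest} if the command of $e$ has $z=z_t$. The whole of group $k$ sees $h$ at time $t+1$ iff step $t$ is honest. So a dishonest step $t$ forces $\vr{doubt}$ at time $t+2$, whereas after an honest step the group can avoid it.

Suppose that $a$ and $b$ win in $\Delta_H$, and let them play the same strategies, with $z_t$ in place of $xy$. Assume that $\vr{err}$ holds at time $t$ and that $\vr{doubt}$ has been false up to and including time $t$. Then steps $0,\dots,t-2$ are honest. So times $0,\dots,t-1$ give a history of $\Delta_H$ that follows the winning strategies and ends in mode $6$, $7$ or $8$. This is impossible.

Conversely, every history of $\Delta_H$ is mirrored by one with honest steps in which, at each time $t\geq1$, the true $\vr{ok}$ atoms are exactly those of group $t\bmod2$. There $\vr{doubt}$ never holds, and the observations of each of $a$ and $b$ are determined by her observations in $\Delta_H$. Restricting winning strategies to these histories gives winning strategies in $\Delta_H$.
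\end{proof}

\head{One private atom shown in turn}
Next we keep visibility announced, and let the subjective interpretation supply the hidden memory. The agents are $a$, $b$, $e$ and an idle agent $c$. The Environment owns the private atom $h$ and the public variables $\vr{mode}$ and $\vr{clock}\in\Z_6$. Let $o_t$ be $a$, $c$ or $b$ according as $t\equiv0$, $1$ or $2\pmod3$. At time $t$, the atom $h$ is visible exactly to $e$ and $o_t$. Initially $h$ is false, $\vr{mode}=\vr{clock}=0$, and the answers are as in $\Delta_H$.
\begin{enumerate}\setcounter{enumi}{4}
\item For each $i\in\Z_6$, the Environment has
\begin{align*}
\vr{clock}=i\ &\rightsquigarrow\ \vr{clock}:=i+1,\ vis(h,o_i):=\fff,\ vis(h,o_{i+1}):=\ttt,\ h:=\fff,\\
\vr{clock}=i\wedge\neg h\ &\rightsquigarrow\ \vr{clock}:=i+1,\ vis(h,o_i):=\fff,\ vis(h,o_{i+1}):=\ttt,\ h:=\ttt .
\end{align*}
For $i=5$, each of these is replaced by one copy for each mode step. The copy also tests the old mode and the side condition, and sets the new mode.
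\item Agents $a$ and $b$ have commands~2, with $\vr{clock}=5$ added to the guards.
\end{enumerate}
Thus the values $h_1,h_2,\dots$ of $h$ are free, except that no two consecutive ones are true, and nothing else depends on them.

\emph{Block} $n$ consists of the times $6n,\dots,6n+5$ and codes the pair $z_n=h_{6n}h_{6n+2}$. Agent $a$ sees the first bit and $b$ sees the second. Block $0$ is \emph{legal} if $z_0=00$. Block $n\geq1$, with mode $j$, is legal if $(z_{n-1},z_n)\in R_j$.

\begin{theorem}\label{subj}
Under the subjective interpretation, model checking a fixed $ATL$ formula is undecidable on \CGS\ with four agents, one private atom and announced visibility.
\end{theorem}
\begin{proof}
The formula $K_i\chi=\naww{i}(\fff\Un\chi)$ holds at $\rho$ iff $\chi$ holds at all $\rho'\sim_i\rho$. Define $\beta_0=h$ and $\beta_{j+1}=K_{o_{1-j}}\neg\beta_j$. We claim that, at every history ending at a time $t\equiv2\pmod 3$ and for all $j\leq t$, the formula $\beta_j$ holds iff $h_{t-j}$ is true.

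For the inductive step let $u=t-j-1$, so that $o_{1-j}=o_u$. If $h_u$ is true, then it is true in every history that $o_u$ considers possible, so $h_{u+1}$ is false in all of them and $\beta_{j+1}$ holds. If $h_u$ is false, make $h_{u+1}$ true and, if $u+2\leq t$, make $h_{u+2}$ false. The result is a history that $o_u$ cannot tell from the actual one, and it satisfies $\beta_j$. So $\beta_{j+1}$ fails, and the claim is proved.

At time $6n+2$, the pair $z_n$ is therefore given by $\beta_2\beta_0$ and, if $n\geq1$, the pair $z_{n-1}$ is given by $\beta_8\beta_6$. Also $n=0$ iff $\vr{mode}=0$. Hence a fixed formula $\vr{illegal}$ says that $\vr{clock}=2$ and the current block is not legal. We show that $\naww{a,b}(\neg\vr{err}\Wk\vr{illegal})$ holds initially iff $\Delta_H\models\varphi_0$.

Let $a$ and $b$ apply winning strategies of $\Delta_H$ to their bits of $z_0,z_1,\dots$ If $\vr{err}$ appears in block $n$ before $\vr{illegal}$ has held, then blocks $0,\dots,n-1$ are legal. They code a history of $\Delta_H$ that follows the strategies and ends in mode $6$, $7$ or $8$, which is impossible.

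Conversely, every history of $\Delta_H$ is coded by legal blocks in which $h$ is false outside the two coding positions. On these histories the observations of each of $a$ and $b$ are determined by her observations in $\Delta_H$, so winning strategies transfer to $\Delta_H$.
\end{proof}

\head{One private atom for an arbitrary iCGS: agents \& atoms}
For $ATL^*$ we simulate any iCGS $\M$. The Environment spells out its states on $h$, and the formula checks the transitions. The difficulty is that the agents of $\M$ act in secret, whereas ours can write only public atoms. We let each agent mask her action with a one-time pad received through $h$. She might still use her public reply to signal to her partners. To prevent this we give her a twin, who has a separate pad and must choose the same action. This adapts the consistency test of multi-prover proofs~\cite{FRS}.

Let $S=\{1,\dots,|S|\}$ and $k=\max_a|Act_a|$. For each agent $a$ and class $[s]_a$, fix a surjection $d_{a,[s]_a}:\Z_k\to P(s,a)$. The \CGS\ $\Delta_\M$ has the agent $e$ and, for each $a\in Ag$, the agents $a$ and $\bar a$. Each agent $i\neq e$ owns a public variable $m_i\in\Z_k$. The Environment owns the private atom $h$ and a public variable $\vr{slot}$, with values $1,\dots,L$ and $\vr{start}_s$ for $s\in S$.

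The number $L$ is chosen so that slots $1,\dots,L-1$ split into the following \emph{fields}. Each field has an \emph{audience}, and one slot for each of its possible values.
\begin{itemize}
\item The state field occupies slots $1,\dots,|S|$. It has values in $S$ and an empty audience.
\item For each $a\in Ag$, an observation field has the classes of $\sim_a$ as values and audience $\{a,\bar a\}$.
\item For each $i\neq e$, a pad field has values in $\Z_k$ and audience $\{i\}$.
\end{itemize}
The remaining slots have an empty audience. The atom $h$ is visible exactly to $e$ and the audience of the current slot, so visibility is announced. The initial states have $\vr{slot}=\vr{start}_s$ with $s\in S_0$, the atom $h$ false, and all $m_i=0$.

\head{One private atom for an arbitrary iCGS: guarded commands}
Let $j^+=j+1$ for $1\leq j<L$, and $j^+=1$ for all other slots.
\begin{enumerate}\setcounter{enumi}{6}
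\item For each slot $j$ and truth value $v$, the Environment has
\[ \vr{slot}=j\ \rightsquigarrow\ \vr{slot}:=j^+,\ h:=v,\ vis(h,i):=[\,i\text{ is in the audience of }j^+]\ \text{ for all } i\neq e. \]
\item For each $s\in S$, she has the \emph{restart} command $\ \vr{slot}=s\rightsquigarrow\vr{slot}:=\vr{start}_s$.
\item For each $r\in\Z_k$, each agent $i\neq e$ has $\ \vr{slot}=L\rightsquigarrow m_i:=r$.
\end{enumerate}
A \emph{round} is a pass through slots $1,\dots,L$. A field \emph{holds} a value if $h$ is true at the slot of that value and at no other slot of the field. The \emph{reply} of $i$ is the value that she writes at the end of the round. Her \emph{index} is her reply minus her pad, in $\Z_k$.

Write $\vr{new}$ for $\vr{slot}=1$, and $\vr{start}$ for $\bigvee_s\vr{slot}=\vr{start}_s$. For $A\subseteq Ag$, the following properties are expressed by formulas of size polynomial in $\M$, using only $\X$ and Boolean operators. The last two are evaluated at the first state of a round.
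\begin{itemize}
\item $\vr{init}$: for some $s$, we have $\vr{slot}=\vr{start}_s$ and the next state field holds $s$.
\item $\vr{step}_A$: the round has no restart, and each of its fields holds a value. Moreover, for some state $s$ and some joint action $\alpha$ enabled at $s$:
\begin{itemize}
\item the state field holds $s$ and the observation fields hold its classes;
\item for each $a\in A$, the map $d_{a,[s]_a}$ sends the index of $a$ to $\alpha_a$;
\item the state field of the next round holds $\tau(s,\alpha)$.
\end{itemize}
\item $\vr{agree}_A$: for each $a\in A$, the agents $a$ and $\bar a$ have the same index.
\end{itemize}

\begin{theorem}\label{redStar}
Under the objective interpretation, model checking $ATL^*$ on iCGS is PTIME-reducible to model checking $ATL^*$ on \CGS\ with one private atom and announced visibility.
\end{theorem}
\begin{proof}
We translate state formulas $\chi$ to $\chi'$ and path formulas $\psi$ to $\psi^\dagger$. Both translations commute with Boolean operators. With $\bar A=\{\bar a\mid a\in A\}$, the other clauses are
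\begin{align*}
p'&=\textstyle\bigvee_{s\,:\,p\in\pi(s)}\vr{slot}=\vr{start}_s,\\
(\naww{A}\psi)'&=\naww{A\cup\bar A}\Big(\big(\vr{init}\wedge\X\G(\vr{new}\to\vr{step}_A)\big)\to\X\big(\G(\vr{new}\to\vr{agree}_A)\wedge\psi^\dagger\big)\Big),\\
(\X\psi)^\dagger&=\X^L\psi^\dagger,\qquad\quad
(\psi_1\Un\psi_2)^\dagger=(\vr{new}\to\psi_1^\dagger)\Un(\vr{new}\wedge\psi_2^\dagger),\\
\chi^\dagger&=\neg h\Un\big(h\wedge\naww{e}\X(\vr{start}\wedge\chi')\big)\qquad\text{if $\chi$ is an atom or begins with a coalition operator.}
\end{align*}
No subformula is duplicated, so the translation takes polynomial time. We prove by induction that $\chi'$ holds at a state $q$ with $\vr{slot}=\vr{start}_s$ iff $\chi$ holds at $s$ in $\M$. Only the case $\chi=\naww{A}\psi$ needs an argument.

Call a path from $q$ \emph{legal} if it satisfies the premise of the implication. The state fields of a legal path spell a path $s_0s_1\dots$ of $\M$ with $s_0=s$. In round $n$, the atom $h$ is first true at slot $s_n$, where the only restart leads to $\vr{start}_{s_n}$. So the induction hypothesis and an induction on $\psi$ show that a legal path satisfies $\X\psi^\dagger$ iff $s_0s_1\dots$ satisfies $\psi$.

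Suppose that $F_A$ enforces $\psi$ from $s$. In each round, let $a$ and $\bar a$ apply $F_a$ to the classes read in their observation field so far. Each takes the least index that decodes to the resulting action, and replies with this index plus her own pad. They reply $0$ if this is undefined. On a legal outcome the twins agree, and the spelled path is an outcome of $F_A$. Hence $\chi'$ holds at $q$.

Conversely, let $F'$ witness $\chi'$ at $q$. By induction on $n$ we define indices $\iota_a([s_0]_a\dots[s_n]_a)\in\Z_k$ for $a\in A$, and we let $F_a$ play the action that $d_{a,[s_n]_a}$ assigns to this index. At the same time we show that each path $s_0\dots s_n$ from $s$ that follows $F_A$ has a \emph{silent coding} that follows $F'$. This coding consists of rounds $0,\dots,n$ from $q$ such that, in round $j$:
\begin{itemize}
\item the fields hold $s_j$ and its classes;
\item for $a\in A$, the pads of $a$ and $\bar a$ are both $-\iota_a([s_0]_a\dots[s_j]_a)$, and all other pads are $0$;
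\item every reply is $0$.
\end{itemize}

Take the silent coding of $s_0\dots s_{n-1}$, which is just $q$ if $n=0$. Append a round whose fields hold $s_n$, its classes and arbitrary pads. All earlier replies were $0$, and the earlier pads of $a$ and $\bar a$ are functions of their observations. So the replies prescribed by $F'$ are functions $f_a(r)$ and $f_{\bar a}(\bar r)$ of their respective new pads, and these functions depend only on $[s_0]_a\dots[s_n]_a$.

Every index decodes to an enabled action. Therefore, whatever the new pads are, $e$ can continue this path to a legal outcome of $F'$. That outcome must satisfy $\vr{agree}_A$ in round $n$, so
\[ f_a(r)-r=f_{\bar a}(\bar r)-\bar r\qquad\text{for all } r,\bar r\in\Z_k . \]
Both sides are thus equal to one constant, which we take as $\iota_a([s_0]_a\dots[s_n]_a)$. When both pads equal its negative, both replies are $0$. Agents outside $A\cup\bar A$ are free to reply $0$. This gives the silent coding of $s_0\dots s_n$.

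On sequences of classes not met in this induction, $F_a$ plays any enabled action. Each $F_a$ is uniform by construction. The silent coding of an infinite outcome of $F_A$ is a legal outcome of $F'$, and so satisfies $\X\psi^\dagger$. Hence $F_A$ enforces $\psi$.
\end{proof}

\head{A game on pairs of states}
We turn to the matching decidability results. Consider a \CGS\ with at most one private atom and announced visibility. A \emph{cell} is a maximal set of states that agree on the public atoms. Each cell has at most two states, and each $\sim_a$-class lies inside a cell.

Such systems need not have hierarchical information~\cite{BMM}, broadcast to the coalition~\cite{BBDM}, or recurring common knowledge of the state~\cite{BM}. The systems of Theorem~\ref{subj} have none of these, as the play on which $h$ stays false shows. We prove that the knowledge of a coalition can nevertheless be summarised by two histories. The underlying idea, reducing epistemic models up to homomorphic equivalence, is due to Berwanger, Kaiser and Puchala~\cite{BKP}.

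Fix a coalition $A$ and an until or release objective. Let $I(s,t)=\{a\in A\mid s\sim_a t\}$. For a joint action $\alpha$ of $A$ enabled at $s$, let $\vr{post}(s,\alpha)$ be the set of its possible successors that are not good.

We define a two-player game of perfect information. A position is a triple $(s,t,D)$, where $s$ and $t$ are waiting states in one cell, $D\subseteq I(s,t)$, and $D=A$ if $s=t$. Protagonist picks joint actions $\alpha$ and $\alpha'$ of $A$ that are enabled at $s$ and $t$ respectively and agree on $D$. The sets $Y=\vr{post}(s,\alpha)$ and $Z=\vr{post}(t,\alpha')$ must contain no bad state. Antagonist then picks a cell $C$ that meets $Y\cup Z$. The next position is
\begin{itemize}
\item[(i)] $(u,u,A)$, if $C\cap(Y\cup Z)=\{u\}$;
\item[(ii)] $(u,v,I(u,v))$, if $C$ consists of two states $u,v$, taken in a fixed order, and $C\subseteq Y$ or $C\subseteq Z$;
\item[(iii)] $(u,v,D\cap I(u,v))$ in the remaining case, where $C\cap Y=\{u\}$, $C\cap Z=\{v\}$ and $u\neq v$.
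\end{itemize}
A player who cannot move loses. Protagonist wins infinite plays for release and loses them for until.

\begin{theorem}\label{dec}
Under the objective interpretation, model checking $ATL$ is EXPTIME-complete on \CGS\ with at most one private atom and announced visibility. The number of agents is part of the input, and hardness holds without private atoms.
\end{theorem}
\begin{proof}
We show that $A$ can enforce the objective from a waiting state $s_0$ iff Protagonist wins from $(s_0,s_0,A)$. Given a joint strategy, call a finite path from $s_0$ \emph{live} if it follows the strategy and all its states are waiting.

Suppose that $F_A$ enforces the objective. At a position $(s,t,D)$, Protagonist keeps two live paths $\rho$ and $\rho'$ of equal length, ending in $s$ and $t$, with $\rho\sim_a\rho'$ for all $a\in D$. She plays $F_A(\rho)$ and $F_A(\rho')$. These agree on $D$ by uniformity, and lead to no bad state because $F_A$ wins. She updates the paths as follows.
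\begin{itemize}
\item In case (i), she extends by $u$ a path that can be so extended, and keeps two copies of it.
\item In case (ii), she keeps $\rho u$ and $\rho v$ if $C\subseteq Y$, and otherwise $\rho'u$ and $\rho'v$.
\item In case (iii), she keeps $\rho u$ and $\rho'v$.
\end{itemize}
This preserves the invariant, so she can always move. For until, the tree of live paths has no infinite branch, so it is finite by K\"onig's lemma. The kept paths grow at each move, so the play is finite.

Conversely, let $\sigma$ be a winning strategy for Protagonist. A play that follows $\sigma$ is determined by its sequence of cells. We define $F_A$ by induction on the length of paths, maintaining the following invariant.
\begin{quote}
The sequence of cells $\gamma$ of any live path determines a play that follows $\sigma$. If this play ends in $(s,t,D)$, then every live path with cells $\gamma$ ends in $s$ or $t$. If two such paths end in different states and are indistinguishable to $a\in A$, then $a\in D$.
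\end{quote}
Let $(\alpha,\alpha')$ be the next move of $\sigma$. On the live paths with cells $\gamma$, let $F_A$ play $\alpha$ if the path ends in $s$, and $\alpha'$ if it ends in $t$. If $s=t$ then $D=A$, so $\alpha=\alpha'$. Indistinguishable paths have the same cells, so the invariant makes this assignment uniform. Extend it to all paths of this length in any uniform way.

A live extension into a cell $C$ ends in $C\cap(Y\cup Z)$, which gives the first two parts of the invariant. For the third, let $\rho u\sim_a\rho'v$ be live, with $u\neq v$. Then $a\in I(u,v)$, which settles case (ii). In case (iii), one of $u,v$ lies only in $Y$ and the other only in $Z$. So $\rho$ and $\rho'$ end in different states, and $a\in D$ by induction.

No live path has a bad successor under $F_A$. An outcome with only waiting states would give an infinite play that follows $\sigma$, which is excluded for until. Hence $F_A$ enforces the objective.

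The game is a safety or reachability game of size exponential in the \CGS, so it is solved in exponential time. The operator $\naww{A}\X$ is evaluated by enumerating joint actions. Labelling states from the bottom up gives the upper bound.

The lower bound is as for reactive modules~\cite{HLW}. The Environment keeps the configuration of an alternating polynomial-space machine on public atoms and makes its universal choices. An agent $a$ makes the existential choices, and the formula is $\naww{a}(\ttt\Un\vr{accept})$.
\end{proof}

\head{Static visibility}
The last case follows from a theorem of Berthon, Maubert and Murano~\cite[Theorem 10]{BMM}: objective $ATL^*$ model checking is decidable on iCGS whose relations $\sim_a$ are totally ordered by inclusion. Only the passage to the subjective interpretation needs an argument.

\begin{theorem}\label{static}
Under either interpretation, model checking $ATL^*$ is decidable on \CGS\ with at most one private atom and static visibility.
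\end{theorem}
\begin{proof}
Each agent either observes the state, in which case we call her \emph{informed}, or observes exactly its cell. So \cite{BMM} settles the objective case.

For the subjective case we compute, for each state formula $\chi$, a deterministic finite automaton that reads sequences of cells. We also compute a table giving the truth of $\chi$ at a history from its last state and the state of the automaton. Atoms and Boolean operators are immediate.

For $\chi=\naww{A}\psi$, take the product of the system with the automata for the maximal state subformulas of $\psi$, and let all agents observe the automata. Every agent already observes the cells, so indistinguishability of histories is unchanged. The relations $\sim_a$ are still ordered by inclusion, and $\psi$ becomes an LTL formula over the product. If all members of $A$ are informed, the two interpretations of this operator coincide and \cite{BMM} applies.

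Otherwise, the strategy must succeed from all histories with the current sequence of cells. The set $B$ of their last states in the product is computed by a deterministic automaton, by the subset construction. Now $\chi$ holds iff one joint strategy enforces $\psi$ from all states of $B$. For ``if'', the agents ignore the past. For ``only if'', fix for each state of $B$ one of these histories that ends in it, and play as after that history. This is uniform, since informed agents see the starting state and the others cannot distinguish the chosen histories. Finally, add a fresh initial state from which a fresh informed agent chooses a state of $B$. The condition becomes the objective formula $\naww{A}\X\psi$, which is decided by~\cite{BMM}.
\end{proof}

Putting the theorems together, we obtain the classification.

\begin{corollary}\label{cor}
For uniform strategies with perfect recall, and with no bound on the number of agents, model checking on \CGS\ behaves as follows.
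\begin{center}\upshape
\begin{tabular}{lllll}
\toprule
private atoms & visibility & objective $ATL$ & objective $ATL^*$ & subjective $ATL$, $ATL^*$\\
\midrule
at most $1$ & static & EXPTIME-complete & decidable & decidable\\
at most $1$ & announced & EXPTIME-complete & undecidable & undecidable\\
at most $1$ & unrestricted & undecidable & undecidable & undecidable\\
at most $2$ & static & undecidable & undecidable & undecidable\\
\bottomrule
\end{tabular}
\end{center}
In particular, even if arbitrary computable reductions are allowed, Theorem~\ref{redATL} fails for one private atom with static or announced visibility, and Theorem~\ref{redStar} fails for static visibility.
\end{corollary}
\begin{proof}
The decidable entries are Theorems~\ref{dec} and~\ref{static}. The last two rows are Theorems~\ref{constant} and~\ref{two}. In the second row, the subjective entry is Theorem~\ref{subj}. The entry for objective $ATL^*$ follows by applying Theorem~\ref{redStar} to $\varphi_0$ and the iCGS described by $\Delta_H$. These undecidable instances cannot be reduced to a decidable problem, which gives the last statement.
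\end{proof}

All the undecidable entries rely on perfect recall. There are only finitely many positional strategies, so with them every entry is decidable. The PSPACE and $\Delta^P_2$ bounds quoted in~\cite{source} for that case refer to the size of the expanded iCGS; for succinctly described systems, see He, Mittelmann, Murano and Thielscher~\cite{HMMT}.

\end{document}
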